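# Homogenization of Adversarial Training for Neural Networks: Pathwise Dynamics and a Sharp Width Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that adversarial training of neural networks by streaming stochastic gradient descent (SGD), with step size of order $1/d$ and order $d$ samples in dimension $d$, follows a stochastic differential equation (SDE). The networks are smooth, have any fixed depth, and use the mean-field parametrization. The attacks include projected gradient ascent on any convex set of bounded Euclidean radius, such as an $\ell_\infty$ ball. The inputs come from any mixture of laws satisfying Talagrand's transport inequality, and the labels are arbitrary. For first-layer width $\ell$, we couple the whole trajectory of the weights to the SDE with mean squared error $O((\ell/d)^{1/3})$, and we show that the condition $\ell=o(d)$ cannot be relaxed. The SDE nevertheless predicts the learned function and its worst-case risk at every width, with error $O(d^{-1/8})$. For $\ell_\infty$ attacks on a Gaussian mixture, we deduce a closed, dimension-free equation for the robust learning curve.

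## 1 Introduction

Adversarial training [2] protects a model against small perturbations of its input by attacking each sample before taking a gradient step. For a threat set $\mathcal S\subset\mathbb R^d$, the aim is to reduce

$$\mathcal R_{\mathcal S}(X)=\mathbb E_{a,y}\sup_{\Delta\in\mathcal S}\operatorname{loss}(X;a+\Delta,y).\tag{1}$$

The outcome depends strongly on the learning rate schedule [3]. A theory of this procedure should therefore retain the noise of SGD.

Sabelli [1] gave such a theory for a single-index model, an $\ell_2$ ball, and two Gaussian classes with commuting covariances. In that setting (1) depends on a few quadratic forms in $X$, and a family of quadratic forms satisfies closed equations. These forms evolve in the same way under SGD and under an SDE, *adversarial homogenized SGD* (AdvHSGD).

In applications the model is a neural network, the attack is iterative, and the threat set is often an $\ell_\infty$ ball. Quadratic forms then no longer determine the risk. Even for a linear model it involves $\|X\|_1$, and two processes with the same first two moments can have different risks (Remark 3.3).

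We therefore compare the weights themselves. This requires a Gaussian approximation in dimension $d\ell$ from only $o(d)$ gradients, far fewer than general central limit theorems allow. It is possible because the first-layer gradient has rank one, and its backpropagated factor carries only about $\ell$ nats of information about the input.

**Main contributions.**

- We couple the weights of SGD and AdvHSGD whenever $\ell=o(d)$, and show that this range is sharp (Theorem 3.1). In this range, every Lipschitz statistic of the weights has a deterministic equivalent.
- We show that AdvHSGD predicts the learned function, uniformly over input perturbations, with no restriction on the width (Theorem 3.2). This gives deterministic equivalents for (1) for every bounded threat set.
- We derive a closed equation for $\ell_\infty$-adversarial training of a network on a Gaussian mixture (Theorem 4.1).
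- We prove a central limit theorem for matrices $ag^\top$ in which $g$ may depend on $a$ arbitrarily. It needs only $m\gg\ell$ summands (Proposition 5.1).

Our results concern bounded time intervals, bounded loss gradients and training attacks with Lipschitz steps. The risk (1) is always evaluated against the exact worst case. Our rates are slower than the rate $d^{-1/2+\varepsilon}$ that [1] obtains for quadratic statistics.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathsf W_2$ for the quadratic Wasserstein distance. Objects indexed by the $\ell$ first-layer neurons carry the normalized norm: $|g|^2=\ell^{-1}\sum_jg_j^2$ and $|W|^2=\ell^{-1}\sum_j\|w_j\|^2$. We fix $L,T\ge1$. Unless stated otherwise, constants $C$ depend only on $L$ and $T$. We abbreviate $X_{\lfloor td\rfloor}$ to $X_{td}$.

## 2 Related Work

**Adversarial training.** Exact asymptotics for the minimizers of linear adversarial problems, including non-Euclidean attacks, appear in [6, 7]. An SDE for vanishing step size is derived in [8]. The closest work is [1], which builds on the homogenization theory of [4, 5].

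**High-dimensional dynamics of SGD.** Limits for finitely many summary statistics are developed in [9]. They extend to mixtures of product measures at fixed width [10]. Multi-pass SGD on multi-index models is treated in [11]. For isotropic Gaussian inputs, overlap equations hold at growing width [12], and [13] matches the test error of a two-layer network of width proportional to $d$ with that of a Gaussian-noise surrogate. The mean-field bounds of [14] use steps small enough for the noise to vanish. These works concern training without an adversary. To our knowledge, Theorem 3.1 is new in that case too.

**Methods.** Coupling SGD to a diffusion block by block is an idea used in [15], together with the central limit theorem of [16]. That theorem would require $m\gg d\ell$ summands here. Our decoupling step is in the spirit of Marton's transport method [17], and the Stein kernel arguments adapt [18, 19]. Sampling neurons is Maurey's empirical method, and is related to the propagation of chaos in [14]. Indexing Brownian noise by the sample space follows [20].

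### 2.1 Model Set-up

**Assumption 1 (Data).** A sample is $\omega=(a,y,I)\sim\mathcal D$, where $a\in\mathbb R^d$, the label $y$ lies in a standard Borel space, and $I$ lies in a finite set. Given $I=i$, the input $a$ has law $\nu_i$, mean $\mu_i$ and covariance $K_i$. We assume $\|\mu_i\|\le L$ and

$$\mathsf W_2^2(\nu,\nu_i)\le2L\,\mathrm{KL}(\nu\,\|\,\nu_i)\quad\text{for every probability measure }\nu.\tag{2}$$

Inequality (2) holds for Gaussians with bounded covariance, for strongly log-concave laws, and for their Lipschitz images, such as the output of a Lipschitz generative network. Nothing is assumed about the number of classes, the commutation of the $K_i$, or the dependence of $y$ on $a$.

Inequality (2) implies the Poincaré inequality $\operatorname{Var}_{\nu_i}\psi\le L\,\mathbb E_{\nu_i}\|\nabla\psi\|^2$; see [21]. Put $\bar a=a-\mu_I$ and $\kappa=1+\|\bar a\|^2/d$. Applying Poincaré to linear and quadratic functions, and then Cauchy–Schwarz, gives

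$$\|K_i\|_{\rm op}\le L,\qquad\mathbb E\kappa^2\le C,\qquad\mathbb E[\kappa\langle w,a\rangle^2]\le C\|w\|^2,\qquad|\mathbb E[\bar ag^\top]|^2\le L\,\mathbb E|g|^2\tag{3}$$

for every fixed $w\in\mathbb R^d$ and every random $g\in\mathbb R^\ell$.

The parameter is $X=(W,U,\theta)$. Here $W=(w_1,\dots,w_\ell)\in\mathbb R^{d\times\ell}$ is the first layer, $U=(u_j)$ holds the biases and outgoing weights of its neurons, and $\theta$ holds the remaining layers. We set $|X|^2=|W|^2+|U|^2+\|\theta\|^2$.

**Assumption 2 (Network).** The loss at input $x$ is $f(h_X(x),\theta;y)$, where

$$h_X(x)=\frac1\ell\sum_{j=1}^\ell\phi_j(w_j^\top x,u_j)\in\mathbb R^q.\tag{4}$$

The Jacobians of the $\phi_j$, in operator norm, and the gradient $\nabla_{(h,\theta)}f$ are bounded by $L$ and are $L$-Lipschitz. Also $\|\phi_j(0,0)\|\le L$, and $f(0,0;y)$ is integrable. The dimensions of $u_j$, $\theta$ and $h$ are arbitrary.

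This covers fully connected networks of fixed depth and arbitrary hidden widths in the mean-field parametrization [22], with all layers trained. One may take the logistic loss, bounded initial weights above the first layer, and a bounded activation $\varsigma$ with two bounded derivatives.

To see this, let $\phi_j(z,(\beta,c))=\varsigma(z+\beta)\chi(c)$ with a smooth radial cut-off $\chi$, and cut off the deeper weights entrywise. The activations and the backward signals in $f$ are then bounded entrywise and Lipschitz in the normalized norms. By induction from the output layer down, these weights move at bounded speed. The cut-offs can thus be chosen never to act before time $T$.

### 2.2 Algorithmic Set-up

The attack starts at $\Delta^0(\omega)$ and takes $J$ steps. Any randomness it uses is included in $y$. Step $s<J$ may use a surrogate loss $f_s$, and we set $f_J=f$. Define

$$\begin{gathered}z^s=W^\top(a+\Delta^s),\qquad h^s=\frac1\ell\sum_j\phi_j(z^s_j,u_j),\qquad p^s=\nabla_hf_s(h^s,\theta;y),\\ g^s_j=\langle p^s,\partial_z\phi_j(z^s_j,u_j)\rangle,\qquad v^s=\frac1\ell\sum_jg_j^sw_j,\qquad\Delta^{s+1}=P_s(\Delta^s,v^s;\omega).\end{gathered}\tag{5}$$

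Thus $v^s$ is the gradient of the loss with respect to the input.

**Assumption 3 (Attack).** We have $J\le L$, and each $f_s$ satisfies Assumption 2. Each $P_s$ is measurable and $L$-Lipschitz in $(\Delta,v)$. Both $\Delta^0$ and $P_s$ have norm at most $L$.

Projected gradient ascent, $P_s=\operatorname{Proj}_{\mathcal S}(\Delta+\alpha v)$, qualifies for every closed convex $\mathcal S$ of bounded radius. This includes $\mathcal S=[-\delta/\sqrt d,\delta/\sqrt d]^d$, the scale at which an $\ell_\infty$ attack changes a typical preactivation by order one. Sign steps qualify when $\operatorname{sign}(v)$ is replaced by $\tanh(\beta\sqrt d\,v)$, for any fixed $\beta$.

For linear logistic regression, take $J=1$, $f_0=-yh$ and $P_0=\delta v/\max(\|v\|,\varepsilon)$. This is the exact $\ell_2$ adversary of [1] as long as $\|w\|\ge\varepsilon$.

Let $G(X,\omega)$ be the gradient of the loss at the input $a+\Delta^J$, with $\Delta^J$ held fixed, for the inner product of $|\cdot|$. Given independent samples $\omega_k$, SGD is

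$$X_{k+1}=X_k-\frac{\gamma(k/d)}d\big(G(X_k,\omega_{k+1})+\lambda X_k\big).\tag{6}$$

Write $g=g^J$, and identify a $d\times\ell$ matrix $V$ with $(V,0,0)$. Then

$$G=\bar ag^\top+e,\qquad e=\Big((\mu_I+\Delta^J)g^\top,\ \big(\partial_u\phi_j^\top p^J\big)_j,\ \nabla_\theta f\Big).\tag{7}$$

**Assumption 4 (Initialization and learning rate).** The point $X_0$ is deterministic, with $\|w_j\|,\|u_j\|,\|\theta\|\le L$. We have $0\le\lambda\le L$, and $\gamma:[0,\infty)\to[0,L]$ has total variation at most $L$.

Random initializations are treated by conditioning. Step-decay schedules are allowed.

## 3 Dynamics of SGD under Adversarial Training

### 3.1 Adversarial Homogenized SGD

Define the mean update and the $\ell\times\ell$ Fisher matrices by

$$b(X)=\mathbb E_\omega G(X,\omega)+\lambda X,\qquad\mathcal I_i(X)=\mathbb E_\omega[gg^\top\mathbf 1_{I=i}].$$

With independent $d\times\ell$ standard Brownian motions $B^i$, AdvHSGD is

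$$d\mathscr X_t=-\gamma(t)b(\mathscr X_t)\,dt+\frac{\gamma(t)}{\sqrt d}\sum_iK_i^{1/2}\,dB^i_t\,\mathcal I_i(\mathscr X_t)^{1/2},\qquad\mathscr X_0=X_0.\tag{8}$$

It has a unique strong solution (Section 5.2). For $\ell=1$ it has the form introduced in [1], without a negligible rank-one noise term. When $\operatorname{Tr}K_i\asymp d$, the noise is in general of the same order as the drift.

**Theorem 3.1 (Weights).**

(a) *Under Assumptions 1–4, there is a coupling of (6) and (8) such that*

$$\mathbb E\sup_{t\le T}|X_{td}-\mathscr X_t|^2\le C(\ell/d)^{1/3}.$$

*For every $\varphi$ that is $1$-Lipschitz for $|\cdot|$,*

$$\sup_{t\le T}\mathbb E\big|\varphi(X_{td})-\mathbb E\varphi(\mathscr X_t)\big|\le C(\ell/d)^{1/6}.$$

(b) *There are absolute constants $c,\delta_0>0$ with the following property. For all $d$ and $\ell$, there is a two-layer network with standard Gaussian inputs, satisfying Assumptions 1, 2 and 4 with $L=1$, such that for every attack as in Assumption 3 of radius at most $\delta_0$, every coupling has*

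$$\mathbb E\sup_{t\le1}|X_{td}-\mathscr X_t|^2\ge c\min(1,\ell/d).$$

### 3.2 Deterministic Risk Curves at Every Width

For wider networks we compare the functions they compute. Let

$$\mathsf d(X,X')=\|\theta-\theta'\|+\mathbb E_a\sup_{\|\Delta\|\le L}\|h_X(a+\Delta)-h_{X'}(a+\Delta)\|.$$

This pseudometric also compares networks with different first-layer widths.

**Theorem 3.2 (Every width).** *Under Assumptions 1–4, for every $\ell\ge1$ there is a coupling such that*

$$\sup_{t\le T}\mathbb E\,\mathsf d(X_{td},\mathscr X_t)\le Cd^{-1/8}.$$

*For every nonempty $\mathcal S$ in the Euclidean ball of radius $L$, the deterministic curve $\mathscr R_{\mathcal S}(t)=\mathbb E\,\mathcal R_{\mathcal S}(\mathscr X_t)$ satisfies*

$$\sup_{t\le T}\mathbb E\big|\mathcal R_{\mathcal S}(X_{td})-\mathscr R_{\mathcal S}(t)\big|\le Cd^{-1/8}.$$

The set $\mathcal S$ need not be convex, and need not be the one used in training.

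**Remark 3.3.** A covariance bound cannot replace (2). Let $a$ be $\sqrt d$ times a uniformly chosen signed basis vector, and let $y$ be an independent sign. Train the loss $y\,w^\top a$ from $w=0$, with $\gamma=1$, $\lambda=0$ and no attack. At times $k/d$, SGD and (8) have the same mean and covariance. The $\ell_\infty$ risk is $\delta\|w\|_1/\sqrt d$. It is at most $\delta t$ for SGD, while its mean under (8) is $\delta\sqrt{2t/\pi}$.

## 4 Exact Dynamics of $\ell_\infty$-Adversarial Training

Fix the architecture, the losses, $\gamma$, $\lambda$ and the initial value of $\vartheta=(U,\theta)$, and let $d\to\infty$. Let $y$ be a uniform sign and $a\mid y\sim\mathcal N(y\mu,\mathrm{Id})$. Suppose the rows of $\sqrt d\,(W_0,\mu)$ are i.i.d. with a law $\rho_0$ on $\mathbb R^\ell\times\mathbb R$ of finite second moment. Take $\mathcal S=[-\delta/\sqrt d,\delta/\sqrt d]^d$ and the coordinatewise attack

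$$\Delta^0=0,\qquad\sqrt d\,\Delta_i^{s+1}=\mathsf p(\sqrt d\,\Delta_i^s,\sqrt d\,v_i^s),$$

where $\mathsf p:\mathbb R^2\to[-\delta,\delta]$ is Lipschitz.

Given $\vartheta$ and a law $\rho$ for $(x,x^\star)\in\mathbb R^\ell\times\mathbb R$, let $Q=\int xx^\top d\rho$, and draw $\zeta\sim\mathcal N(0,Q)$ independently of $y$. For a bounded function $D$, set

$$z(D)=\zeta+\int x\,\big(yx^\star+D(x)\big)\,d\rho.$$

Start from $D^0=0$. Compute $h^s,p^s,g^s$ from $z^s=z(D^s)$ as in (5), and put $D^{s+1}(x)=\mathsf p(D^s(x),x^\top g^s/\ell)$. With $g=g^J$ and $Q^+$ the pseudoinverse, define

$$\mathsf b(x,x^\star;\rho,\vartheta)=\lambda x+\mathbb E_{\zeta,y}\big[g\,\big(yx^\star+\zeta^\top Q^+x+D^J(x)\big)\big],\qquad\mathcal I(\rho,\vartheta)=\mathbb E_{\zeta,y}[gg^\top].$$

Let $\mathsf c(\rho,\vartheta)$ be $\lambda\vartheta$ plus the mean of the last two components of $e$ in (7). With $\beta$ a Brownian motion in $\mathbb R^\ell$, consider

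$$\begin{gathered}dx_t=-\gamma\,\mathsf b(x_t,x^\star;\rho_t,\vartheta_t)\,dt+\gamma\,\mathcal I(\rho_t,\vartheta_t)^{1/2}d\beta_t,\\ \dot\vartheta_t=-\gamma\,\mathsf c(\rho_t,\vartheta_t),\qquad\rho_t=\operatorname{Law}(x_t,x^\star).\end{gathered}\tag{9}$$

**Theorem 4.1.** *Equation (9) has a unique square-integrable solution. For each $t$, the empirical law of the rows of $\sqrt d\,(W_{td},\mu)$ converges to $\rho_t$ in $\mathsf W_2$, and*

$$\mathcal R_{\mathcal S}(X_{td})\longrightarrow\mathbb E_{\zeta,y}\sup_{\|D\|_\infty\le\delta}f\Big(\frac1\ell\sum_j\phi_j\big(z_j(D),u_{j,t}\big),\theta_t;y\Big).$$

*Both limits hold in probability, and $z(D)$ is computed from $\rho_t$.*

The term $\mathbb E[gD^J(x)]$ plays the role of the effective ridge penalty in [1]. Here it is a bounded nonlinear force, acting jointly on the $\ell$ weights attached to one input coordinate. The proof is in Appendix B.

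## 5 Coupling SGD and AdvHSGD

**Outline of the section.** Section 5.1 proves the central limit theorem. Section 5.2 collects estimates shared by the two processes. Sections 5.3, 5.4 and 5.5 prove Theorems 3.1(a), 3.2 and 3.1(b).

### 5.1 A Central Limit Theorem for Rank-One Gradients

**Proposition 5.1.** *Suppose Assumption 1 holds. Let $g(\omega)\in\mathbb R^\ell$ be any measurable function with $\|g\|\le1$, and let $\ell\le m\le d$. Set*

$$S=\frac1{\sqrt m}\sum_{k=1}^m\big(\bar a_kg(\omega_k)^\top-\mathbb E[\bar ag^\top]\big),\qquad\Sigma=\mathbb E[K_I\otimes gg^\top].$$

*Then, in the Frobenius norm, $\mathsf W_2^2(S,\mathcal N(0,\Sigma))\le Cd\sqrt{\ell/m}$.*

*Proof. Step 1: decoupling.* Put $\varepsilon=\sqrt{\ell/d}$. Round $g$ to a point $\hat g$ of an $\varepsilon$-net of the unit ball with at most $(3/\varepsilon)^\ell$ points.

Given $I=i$ and $\hat g=c$, the law of $a$ has density at most $1/\mathbb P(\hat g=c\mid I=i)$ with respect to $\nu_i$. Its relative entropy is at most the logarithm of this number. Couple it optimally with $\nu_i$, for each $(i,c)$. This produces a vector $a'$ whose law given $(I,\hat g)$ is $\nu_I$. By (2), with $H$ the Shannon entropy,

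$$\mathbb E\|a-a'\|^2\le2L\,H(\hat g\mid I)\le2L\ell\log(3/\varepsilon).$$

Let $\bar a'=a'-\mu_I$, so that $\mathbb E[\bar a'\hat g^\top]=0$. Use independent copies of this coupling to form $S'=m^{-1/2}\sum_k\bar a'_k\hat g_k^\top$. The summands of $S-S'$ are independent and centered. Hence

$$\mathbb E\|S-S'\|^2\le\mathbb E\|\bar ag^\top-\bar a'\hat g^\top\|^2\le2Ld\varepsilon^2+4L\ell\log(3/\varepsilon)\le C\sqrt{d\ell}.$$

Let $\Sigma'=\mathbb E[K_I\otimes\hat g\hat g^\top]$, and let $\xi\in\mathbb R^d$ be an independent standard Gaussian. A Gaussian pair with the covariance of $(K_I^{1/2}\xi g^\top,K_I^{1/2}\xi\hat g^\top)$ shows that

$$\mathsf W_2^2(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\le Ld\varepsilon^2=L\ell.$$

Since $m\le d$, both errors are at most $Cd\sqrt{\ell/m}$.

*Step 2: a Stein kernel.* Let $\Phi:\mathbb R^d\to\mathbb R^d$ be Lipschitz and $C^1$. Under $\nu_i$, Poincaré gives

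$$|\mathbb E\langle\bar a,\Phi(\bar a)\rangle|\le(L\operatorname{Tr}K_i)^{1/2}(\mathbb E\|\nabla\Phi\|^2)^{1/2}.$$

By the Riesz theorem, there is a matrix field $\tau_i$ such that

$$\mathbb E\langle\bar a,\Phi(\bar a)\rangle=\mathbb E\langle\tau_i(\bar a),\nabla\Phi(\bar a)\rangle,\qquad\mathbb E\|\tau_i\|^2\le L^2d.$$

Taking $\Phi$ linear shows that $\mathbb E\tau_i=K_i$. Put

$$\mathcal T=\frac1m\sum_k\tau_{I_k}(\bar a_k')\otimes\hat g_k\hat g_k^\top.$$

Condition on all $(I_k,\hat g_k)$ and apply the identity to each $\bar a'_k$. We obtain $\mathbb E\langle S',\Phi(S')\rangle=\mathbb E\langle\mathcal T,\nabla\Phi(S')\rangle$ for Lipschitz $C^1$ vector fields on $\mathbb R^{d\times\ell}$. The terms of $\mathcal T$ are i.i.d. with mean $\Sigma'$, so

$$A^2:=\mathbb E\|\mathcal T-\Sigma'\|^2\le L^2d/m.$$

*Step 3: interpolation.* Let $Z\sim\mathcal N(0,\Sigma')$ and $Z'\sim\mathcal N(0,\mathrm{Id}_{d\ell})$ be independent of each other and of the above. For $\alpha>0$, put $Y_t=\sqrt t\,S'+\sqrt{1-t}\,Z+\alpha Z'$. For $\psi\in C_c^\infty$, Step 2 and Gaussian integration by parts give

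$$\frac d{dt}\mathbb E\psi(Y_t)=\frac12\mathbb E\langle\mathcal T-\Sigma',\nabla^2\psi(Y_t)\rangle=\frac1{2\alpha}\mathbb E\langle(\mathcal T-\Sigma')Z',\nabla\psi(Y_t)\rangle.$$

Thus the law of $Y_t$ solves the continuity equation with velocity $\mathbb E[(\mathcal T-\Sigma')Z'\mid Y_t]/(2\alpha)$. This velocity has $L^2$ norm at most $A/(2\alpha)$. The time integral of that norm bounds the $\mathsf W_2$ distance between the endpoints [23, Theorem 8.3.1]. Removing $\alpha Z'$ at both ends yields

$$\mathsf W_2(S',Z)\le2\alpha\sqrt{d\ell}+A/(2\alpha).$$

Optimizing over $\alpha$ gives $\mathsf W_2^2(S',Z)\le4A\sqrt{d\ell}\le4Ld\sqrt{\ell/m}$. ∎

### 5.2 Common Estimates

Write $F(X)=(g(X,\cdot),e(X,\cdot))$ and $\|F\|_*^2=\mathbb E_\omega[\kappa(|g|^2+|e|^2)]$.

For a tuple $\mathbf j\in\{1,\dots,\ell\}^r$, let $X[\mathbf j]$ be the width-$r$ network made of the neurons in $\mathbf j$, with their maps $\phi_j$ and the same $\theta$. Repetitions are allowed, and norms are normalized by $r$. We restrict $F$ in the same way. The three lemmas below are proved in Appendix A.

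**Lemma 5.2 (Regularity).**

1. *The component of $F(X)$ at each neuron, and its $\theta$-component, are bounded by $C$ for all $X$ and $\omega$.*
2. *If $|X|,|X'|\le M$, then $\|F(X)-F(X')\|_*\le C_M|X-X'|$.*
3. *If $|X|\le M$ and $\mathbf j$ is uniform, then*
$$\mathbb E_{\mathbf j}\Big[\mathbf 1_{|X[\mathbf j]|\le M}\,\big\|F(X)[\mathbf j]-F(X[\mathbf j])\big\|_*^2\Big]\le C_M/r.$$

Let $\sigma(X)Z=\sum_iK_i^{1/2}Z^i\mathcal I_i(X)^{1/2}$ for independent standard Gaussian matrices $Z^i$. The Araki–Yamagami inequality [24] states that

$$\|(AA^*)^{1/2}-(A'A'^*)^{1/2}\|\le\sqrt2\,\|A-A'\|$$

in Hilbert–Schmidt norm. Apply it to the operators $\psi\mapsto\mathbb E[g\psi\mathbf 1_{I=i}]$ on $L^2(\mathcal D)$ and sum over $i$. This gives

$$d^{-1}\,\mathbb E|(\sigma(X)-\sigma(X'))Z|^2\le2L\,\mathbb E_\omega|g(X)-g(X')|^2.\tag{10}$$

By (3), (10) and Lemma 5.2, the coefficients of (8) are locally Lipschitz with linear growth. So (8) is well posed.

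The *truncated* processes are defined by replacing $F(X)$ with its value at the projection of $X$ onto $\{|X|\le M\}$. Their coefficients are globally Lipschitz.

**Lemma 5.3 (A priori bounds).** *Let $Y_t$ be $X_{td}$ or $\mathscr X_t$, truncated at any radius or not at all. There is $M=M(L,T)$ such that, for every fixed tuple $\mathbf j$,*

$$\mathbb P\Big(\sup_{t\le T+1}|Y_t[\mathbf j]|\ge M\Big)\le\frac Cd,\qquad\mathbb E\sup_{t\le T+1}|Y_t[\mathbf j]|^4\le C.$$

*If $\eta=m/d\le1$ with $m$ a positive integer, and $t_n=n\eta$, then*

$$\mathbb E\max_{t_n\le T}\ \sup_{t_n\le t\le t_{n+1}}|Y_t-Y_{t_n}|^2\le C(\eta+d^{-1/2}).$$

Fix this $M$. A process $Y$ and its truncation $\tilde Y$ agree until they leave the ball. Cauchy–Schwarz therefore gives $\mathbb E\sup_t|Y_t-\tilde Y_t|^p\le Cd^{-1/2}$ for $p=1,2$. This is smaller than the errors in Theorems 3.1(a) and 3.2, so **we work with the truncated processes** in their proofs.

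**Lemma 5.4 (Concentration).** *For truncated AdvHSGD, $t\le T$ and $1$-Lipschitz $\varphi$, we have $\operatorname{Var}\varphi(\mathscr X_t)\le C/d$.*

Finally, we put the two processes in a common form. Let $F_t=(g_t,e_t)$ be a progressively measurable family of functions of $\omega$. For SGD, take it constant on the intervals $[k/d,(k+1)/d)$ and set

$$\mathcal J_t(F)=\frac1d\sum_{k<\lfloor td\rfloor}(\bar ag_{k/d}^\top+e_{k/d})(\omega_{k+1}).$$

For the SDE, take an orthonormal basis $(\psi_n)$ of $L^2(\mathcal D)$ and independent Brownian motions $\beta^{i,n}$ in $\mathbb R^d$, and set

$$\mathcal J_t(F)=\int_0^t\mathbb E_\omega[\bar ag_s^\top+e_s]\,ds+\frac1{\sqrt d}\sum_{i,n}\int_0^tK_i^{1/2}d\beta^{i,n}_s\,\mathbb E_\omega[g_s\psi_n\mathbf 1_{I=i}]^\top.$$

Both maps are linear and act neuron by neuron. By (3) and Doob's inequality, both satisfy

$$\mathbb E\sup_{s\le t}|\mathcal J_s(F)|^2\le C\int_0^t\mathbb E\|F_s\|_*^2\,ds,\qquad t\le T+1.\tag{11}$$

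Consider the equation

$$Y=X_0-\mathcal J\big(\gamma F(Y)+(0,\gamma\lambda Y)\big).\tag{12}$$

In the first case it is SGD. In the second, Parseval's identity shows that it has the same martingale problem as (8), so its solution has the law of AdvHSGD.

### 5.3 Proof of Theorem 3.1(a)

For $\ell>d$ the claims follow from Lemma 5.3. Otherwise take

$$m=\lceil\ell^{1/3}d^{2/3}\rceil\in[\ell,d],\qquad\eta=m/d,\qquad t_n=n\eta.$$

Let $S_n$ be the sum in Proposition 5.1, formed from $g(X_{nm},\cdot)$ and the samples $\omega_{nm+1},\dots,\omega_{(n+1)m}$. Let $Z_n^i=-\eta^{-1/2}(B^i_{t_{n+1}}-B^i_{t_n})$. For $t_N\le T$, define remainders by

$$\begin{aligned}X_{Nm}&=X_0-\sum_{n<N}\gamma(t_n)\Big(\eta\,b(X_{nm})+\sqrt{\eta/d}\,S_n\Big)+R_N,\\ \mathscr X_{t_N}&=X_0-\sum_{n<N}\gamma(t_n)\Big(\eta\,b(\mathscr X_{t_n})+\sqrt{\eta/d}\,\sigma(\mathscr X_{t_n})Z_n\Big)+R'_N.\end{aligned}\tag{13}$$

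*The remainders.* Within a block, (11) gives $\mathbb E|Y_t-Y_{t_n}|^2\le C\eta$ for either process. The variation bound on $\gamma$ gives $\sum_n\eta\,(\operatorname{osc}_{[t_n,t_{n+1}]}\gamma)^2\le C\eta$.

Now replace $\gamma$ and the state by their values at the start of each block, in both the drift and the noise. By Cauchy–Schwarz, Doob's inequality and the Lipschitz bounds, this costs at most $C\eta$ in mean squared supremum. The only other term in $R_N$ is the martingale formed from $e$, whose variance is at most $C/d\le C\eta$. Therefore

$$\mathbb E\max_N\big(|R_N|^2+|R'_N|^2\big)\le C\eta.$$

These estimates involve one process at a time, so they hold under any coupling.

*The coupling.* Let $\mathcal G_n$ be generated by the samples and Brownian paths up to time $t_n$. Given $\mathcal G_n$, the matrix $\sigma(X_{nm})Z_n$ has the Gaussian law in Proposition 5.1. Apply that proposition to $g/(C\sqrt\ell)$. An optimal coupling then satisfies

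$$\mathbb E\big[|S_n-\sigma(X_{nm})Z_n|^2\,\big|\,\mathcal G_n\big]\le Cd\sqrt{\ell/m}.$$

Optimal couplings can be chosen measurably in a parameter [25, Corollary 5.22]. Draw this pair first. Then draw the samples of the block from their conditional law given $S_n$, and the Brownian increments from their conditional law given $\sigma(X_{nm})Z_n$.

Given $\mathcal G_n$, the samples are i.i.d. with law $\mathcal D$ and the increments are Brownian. Hence both processes have the correct laws.

*The comparison.* Put $D_n=X_{nm}-\mathscr X_{t_n}$ and subtract the equations in (13). The differences of the noise terms are martingale differences for $(\mathcal G_n)$. By (10), their conditional second moments are at most $C\eta(\sqrt{\ell/m}+|D_n|^2)$. Doob's inequality and the Lipschitz bound on $b$ give

$$\mathbb E\max_{n\le N}|D_n|^2\le C\big(\eta+\sqrt{\ell/m}\big)+C\eta\sum_{n<N}\mathbb E|D_n|^2.$$

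By Grönwall's inequality and the choice of $m$, the left side is at most $C(\ell/d)^{1/3}$. Lemma 5.3 extends this to the times between the $t_n$. The statement about $\varphi$ then follows from Lemma 5.4. ∎

### 5.4 Proof of Theorem 3.2

Let $r=\lceil d^{1/4}\rceil$, and let $\mathbf j$ be a uniform $r$-tuple of neurons.

*Step 1: sampling nearly commutes with training.* Let $Y$ solve either version of (12), independently of $\mathbf j$. Let $Y'$ solve the width-$r$ equation from $X_0[\mathbf j]$, with the same samples or Brownian motions. The smaller network satisfies our assumptions with the same $L$.

Since $\mathcal J$ acts neuron by neuron, we can restrict the equation for $Y$ to $\mathbf j$ and subtract the equation for $Y'$. By (11),

$$\mathbb E\sup_{s\le t}|Y_s[\mathbf j]-Y'_s|^2\le C\int_0^t\mathbb E\Big[|Y_s[\mathbf j]-Y'_s|^2+\big\|F(Y_s)[\mathbf j]-F(Y_s[\mathbf j])\big\|_*^2\Big]ds.$$

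On the event $|Y_s|,|Y_s[\mathbf j]|\le M$, no truncation acts. Lemma 5.2(3), conditionally on $Y_s$, bounds the contribution of the last term by $C/r$. The complementary event has probability at most $C/d$, and the term is bounded there. Grönwall's inequality gives

$$\mathbb E\sup_{t\le T}|Y_t[\mathbf j]-Y'_t|^2\le C/r.\tag{14}$$

*Step 2: sampling preserves the function uniformly over perturbations.* We claim that, for fixed $X$,

$$\mathbb E_{\mathbf j}\,\mathsf d(X,X[\mathbf j])\le C(1+|X|)/\sqrt r.\tag{15}$$

Fix $a$, and put $c_j(z)=\phi_j(w_j^\top a+z,u_j)$ and $l_j=L\|w_j\|$. By symmetrization with independent standard Gaussians $\xi_k$, the expected supremum in $\mathsf d$ is at most

$$\frac Cr\,\mathbb E\sup_{\|\Delta\|\le L,\ \|p\|\le1}\ \sum_{k=1}^r\xi_k\langle p,c_{j_k}(w_{j_k}^\top\Delta)\rangle.$$

Define

$$A_j=2c_j(0)c_j(0)^\top+2l_j\int_{-l_j}^{l_j}c_j'(z)c_j'(z)^\top dz.$$

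By Cauchy–Schwarz, $\langle p,c_j(z)\rangle^2\le p^\top A_jp$ for all $p$ and all $|z|\le l_j$. Also $\operatorname{Tr}A_j\le2\|c_j(0)\|^2+C\|w_j\|^2$. Given $\mathbf j$, the increments of the Gaussian process above thus have variance at most

$$2\sum_k\Big((p-p')^\top A_{j_k}(p-p')+L^2\langle w_{j_k},\Delta-\Delta'\rangle^2\Big).$$

This is the increment variance of a Gaussian process that is linear in $(p,\Delta)$. By the Sudakov–Fernique inequality, the expected supremum given $\mathbf j$ is at most

$$C\Big(\sum_k\big(\operatorname{Tr}A_{j_k}+\|w_{j_k}\|^2\big)\Big)^{1/2}.$$

Averaging over $\mathbf j$ and $a$ proves (15).

*Step 3: conclusion.* For two parameters of the same network, (3) gives $\mathsf d(X,X')\le C|X-X'|$. Hence (14) and (15) give $\mathbb E\,\mathsf d(Y_t,Y'_t)\le C/\sqrt r$, for both SGD and AdvHSGD.

Given $\mathbf j$, couple the two width-$r$ processes as in Section 5.3. Then draw each width-$\ell$ process from its conditional law given its width-$r$ companion. The triangle inequality yields

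$$\mathbb E\,\mathsf d(X_{td},\mathscr X_t)\le C\big(r^{-1/2}+(r/d)^{1/6}\big)\le Cd^{-1/8}.$$

Finally, $|\mathcal R_{\mathcal S}(X)-\mathcal R_{\mathcal S}(X')|\le L\,\mathsf d(X,X')$. In particular $\mathcal R_{\mathcal S}$ is $C$-Lipschitz, and Lemma 5.4 gives the second assertion. ∎

### 5.5 Proof of Theorem 3.1(b)

Let $a\sim\mathcal N(0,\mathrm{Id})$, and let $y$ be an independent uniform sign. Take $\phi_j=\sin$, $f=yh$, $\gamma=1$ and $\lambda=0$. Put $n=\min(\ell,d)$, and let the initial neurons cycle through the first $n$ basis vectors. Each SGD update has rank at most one, so $X_{td}-X_0$ has rank at most $td$.

Let $g^\circ_j=y\cos(w_{j,0}^\top a)$, $\mathcal I^\circ=\mathbb E[g^\circ g^{\circ\top}]$ and $c_0=\operatorname{Var}(\cos a_1)>0$. Each of the $n$ basis vectors is used at least $\ell/(2n)$ times. So $\mathcal I^\circ/\ell$ has $n$ eigenvalues that are at least $c_0/(2n)$.

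For an attack of radius $\delta\le1$, we have $\mathbb E_\omega|g(X)-g^\circ|^2\le C(|X-X_0|^2+\delta^2)$ and $|b|\le C$, with $C$ absolute. The inequality behind (10) therefore gives

$$\mathbb E|\mathscr X_t-X_0-N_t|^2\le C(t^2+\delta^2t),\qquad N_t=d^{-1/2}B_t(\mathcal I^\circ)^{1/2}.$$

Restrict $N_t$ to the top $n$ eigenvectors of $\mathcal I^\circ$ and rescale its columns. This produces a $d\times n$ standard Gaussian matrix $Z$ such that

$$\inf_{\operatorname{rank}V\le td}|N_t-V|^2\ge\frac{c_0t}{2nd}\big(\|Z\|^2-td\,\|Z\|_{\rm op}^2\big).$$

Since $\mathbb E\|Z\|_{\rm op}^2\le5d$, the right side has mean at least $c_0t/4$ when $td\le n/10$. Under any coupling,

$$\big(\mathbb E|X_{td}-\mathscr X_t|^2\big)^{1/2}\ge\tfrac12\sqrt{c_0t}-C(t+\delta\sqrt t).$$

Take $t=c_1n/d$ and $\delta\le\delta_0$, with $c_1$ and $\delta_0$ small absolute constants. ∎

## A Preliminaries for the Proofs

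### A.1 Proof of Lemma 5.2

Part 1 follows from (5), (7) and the assumed bounds.

For part 2, run (5) for $X$ and $X'$ on the same sample. Set

$$D=|X-X'|+|(W-W')^\top a|.$$

Suppose $\|\Delta^s-\Delta'^s\|\le C_MD$, which holds for $s=0$. Then

$$|z^s-z'^s|\le|(W-W')^\top a|+L|W-W'|+M\|\Delta^s-\Delta'^s\|\le C_MD.$$

Assumption 2 gives the same bound, in turn, for the differences of $h^s$, $p^s$ and $g^s$. Next,

$$\|v^s-v'^s\|\le|W|\,|g^s-g'^s|+|W-W'|\,|g'^s|\le C_MD.$$

Assumption 3 closes the induction. By (7), $|g-g'|+|e-e'|\le C_MD$. Finally, (3) gives $\mathbb E[\kappa D^2]\le C|X-X'|^2$.

For part 3, run (5) for $X$ and restrict the result to $\mathbf j$. These quantities satisfy the recursion for $X[\mathbf j]$, except that $h^s$ and $v^s$ are averages over all neurons instead of over $\mathbf j$. Let $D$ be the sum over $s$ of the norms of these two discrepancies.

When $|X[\mathbf j]|\le M$, the induction above bounds the difference between the two runs by $C_MD$. For fixed $\omega$, the terms being averaged do not depend on $\mathbf j$. The variance formula for an i.i.d. mean gives

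$$\mathbb E_{\mathbf j}D^2\le C_M(1+|W^\top a|^2)/r.$$

Multiply by $\kappa$, integrate over $\omega$, and use (3). ∎

### A.2 Proof of Lemma 5.3

We use only (3) and Lemma 5.2(1). These persist under restriction to $\mathbf j$ and do not involve the truncation radius, so we drop $\mathbf j$ from the notation.

The drift of $Y$ is bounded by $C(1+|Y|)$. Let $N$ be its martingale part. For a fixed parameter $V$ with first-layer component $V_1$, we have $|\langle V,\bar ag^\top\rangle|\le|V_1^\top\bar a|\,|g|$. Hence

$$\mathbb E\langle V,\bar ag^\top+e\rangle^2\le C|V|^2.$$

The same bound holds with $\bar a$ replaced by $K_I^{1/2}\xi$, for an independent standard Gaussian $\xi$. Thus, for both processes,

$$\text{the conditional covariance of }N\text{ per unit time has operator norm at most }C/d.\tag{16}$$

Consider an interval of length $\eta\le T+1$ starting at a time $s\in d^{-1}\mathbb Z$. On it,

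$$|N_t-N_s|^2=[N]_t-[N]_s+2\int_s^t\langle N_{u-}-N_s,dN_u\rangle.$$

For the SDE, the bracket increment is at most $C\eta$. For SGD, it is at most $Cd^{-1}\sum_k\kappa(\omega_k)$, summed over the interval. This sum has mean at most $C\eta$ and variance at most $C\eta/d$. By (16) and Doob's inequality, the supremum of the stochastic integral has second moment at most $C\eta^2/d$. Consequently

$$\sup_{s\le t\le s+\eta}|N_t-N_s|^2\le C\eta+\Xi,\qquad\mathbb E\,\Xi^2\le C\eta/d.$$

Grönwall's inequality gives $\sup_t|Y_t|\le C(1+\sup_t|N_t|)$. Taking the whole time interval and using Chebyshev's inequality proves the first two claims. For the last claim, apply the bound on each block and use

$$\mathbb E\max_n\Xi_n\le\Big(\sum_n\mathbb E\,\Xi_n^2\Big)^{1/2}\le Cd^{-1/2}.$$

The drift contributes at most $C\eta^2$. ∎

### A.3 Proof of Lemma 5.4

Consider the Euler scheme with step $\eta=t/N$:

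$$Y_{n+1}=Y_n-\gamma(n\eta)\big(\eta\,b(Y_n)+\sqrt{\eta/d}\,\sigma(Y_n)Z_n\big).$$

By (10), one step with common noise multiplies the mean squared distance between two states by at most $1+C\eta$. So each function $X\mapsto\mathbb E[\varphi(Y_N)\mid Y_n=X]$ is $C$-Lipschitz.

By (16), each step is Gaussian with covariance at most $C\eta/d$ in operator norm. The Gaussian Poincaré inequality then bounds the conditional variance of each increment of the martingale $\mathbb E[\varphi(Y_N)\mid Y_n]$ by $C\eta/d$. Summing gives $\operatorname{Var}\varphi(Y_N)\le C/d$.

The bound on $R'_N$ in (13) holds for every step size $\eta\le1$. With Grönwall's inequality, it shows that $Y_N\to\mathscr X_t$ in $L^2$ as $N\to\infty$. ∎

## B Proof of Theorem 4.1

Constants in this section may depend on the fixed data of Section 4.

*Well-posedness.* Realize $(x,x^\star)$ and $(x',x'^\star)$ on one probability space, and let $\mathsf H$ be its $L^2$ space. Let $Z$ be an isonormal Gaussian process on $\mathsf H$, and take $\zeta=Z(x)$ and $\zeta'=Z(x')$, coordinate by coordinate.

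The recursion of Section 4 is then (5) with $\mathbb R^d$ replaced by $\mathsf H$. The neurons are the coordinates of $x$, and $w^\top a$ becomes $Z(w)+y\langle w,x^\star\rangle$. The induction in Appendix A.1 applies on bounded sets, with

$$D=\|x-x'\|_{L^2}+\|x^\star-x'^\star\|_{L^2}+\|\vartheta-\vartheta'\|+\|\zeta-\zeta'\|.$$

Gaussian conditioning gives $\mathbb E[Z(\psi)\mid\zeta]=\zeta^\top Q^+\langle x,\psi\rangle$. So $\mathbb E[g_j\zeta^\top]Q^+x$ is the element of $\mathsf H$ representing the functional $\psi\mapsto\mathbb E[g_jZ(\psi)]$. This functional is linear in $g_j$ and has norm at most $\|g_j\|_{L^2}$. No lower bound on $Q$ is therefore needed.

Together with the Araki–Yamagami inequality, this shows that $\mathsf b$, viewed in $\mathsf H^\ell$, and $\mathcal I^{1/2}$ and $\mathsf c$ are Lipschitz in $(x,x^\star,\vartheta)$ on bounded sets. Apart from the weight decay terms, they are bounded when $\|x^\star\|_{L^2}$ is. Picard iteration on adapted processes now gives a unique global solution of (9).

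*Convergence.* Work on the event that Assumptions 1 and 4 hold for a large fixed $L$. It depends only on $(W_0,\mu)$, and its probability tends to one.

Since both covariances are the identity, the noise in (8) may be written $\gamma d^{-1/2}dB\,(\sum_i\mathcal I_i)^{1/2}$ without changing the law. The coefficients of the rows of $\sqrt d\,W$ are then exactly those of (9), evaluated at their empirical law. Truncate this SDE at a radius larger than $M$ and than the norm of the solution of (9) on $[0,T]$.

Let $\bar x^1,\dots,\bar x^d$ be independent solutions of (9), with the same initial values and Brownian motions as these rows. Let $\bar\rho_t$ be the empirical law of the pairs $(\bar x_t^i,x^{\star i})$. Let $\bar X_t$ have first-layer rows $\bar x^i_t/\sqrt d$ and remaining parameters $\vartheta_t$.

Let $\epsilon_t$ be the distance between the truncated coefficients at $(\bar\rho_t,\vartheta_t)$ and the coefficients at $(\rho_t,\vartheta_t)$, with the row drifts compared in $L^2(\bar\rho_t)$. Doob's and Grönwall's inequalities give

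$$\mathbb E\sup_{t\le T}|\mathscr X_t-\bar X_t|^2\le C\int_0^T\mathbb E\epsilon_t^2\,dt.$$

For fixed $t$, the law of large numbers gives $\mathsf W_2(\bar\rho_t,\rho_t)\to0$ almost surely, so the truncation is eventually inactive. Realize an optimal coupling of these two laws on $\mathsf H$. The Lipschitz bound above, and the Lipschitz continuity of the fixed function $\mathsf b(\cdot\,;\rho_t,\vartheta_t)$, show that $\epsilon_t\to0$. Moreover,

$$\epsilon_t^2\le C+\frac Cd\sum_i\big\|\mathsf b(\bar x^i_t,x^{\star i};\rho_t,\vartheta_t)-\lambda\bar x^i_t\big\|^2.$$

The right side is an i.i.d. average, so it is uniformly integrable in $d$. Its mean is bounded uniformly in $t$. Hence $\int_0^T\mathbb E\epsilon_t^2\,dt\to0$.

By Lemma 5.3 and Theorem 3.1(a), $|X_{td}-\bar X_t|\to0$ in probability. This proves the convergence of the empirical law and of $\vartheta$.

Finally, $\mathcal R_{\mathcal S}(X)$ equals the expression in Theorem 4.1, evaluated at the empirical law of the rows. This expression is locally Lipschitz in $(\rho,\vartheta)$ for $\mathsf W_2$. Indeed, on a common probability space, the sets $\{\mathbb E[xD]:|D|\le\delta\}$ for $x$ and $x'$ are within Hausdorff distance $\delta\|x-x'\|_{L^2}$, and $\mathbb E\|\zeta-\zeta'\|^2=\|x-x'\|_{L^2}^2$. The convergence of the risk follows. ∎
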